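\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\def\M{\mathcal M}
\def\R{\mathbb R}
\def\En{\mathcal E}
\def\samp{\boldsymbol\Omega_n}
\def\bPsi{\boldsymbol\Psi}
\def\dd{\,\mathrm d}
\def\sk{\operatorname{skew}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\stat}[1]{\medskip\noindent\textbf{\textit{#1}}}

\title{Tangent Bundle Neural Networks on Rough Manifolds:\\ a Sharp H\"older Threshold for the Sheaf Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tangent bundle neural networks (TNNs) are implemented on point clouds through a cellular sheaf built by local PCA and orthogonal alignment. This discretization is known to converge on smoothly embedded manifolds. We determine how much smoothness it needs. On every closed submanifold of class $C^{1,\alpha}$ with $\alpha>1/2$, we construct the Connection Laplacian and prove that discretized TNNs converge almost surely, for all finite energy inputs and all bounded continuous frequency responses. Under mild further assumptions we give a rate. The exponent is sharp, endpoint included: every closed Riemannian manifold of dimension at least two has a $C^{1,1/2}$ isometric embedding on which even one heat filter fails to converge.
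\end{abstract}

\section{Introduction}
Learning from vector fields on a manifold requires comparing vectors that lie in different tangent spaces. The TNNs of Battiloro, Wang, Riess, Di Lorenzo and Ribeiro \cite{src} do so through the Connection Laplacian. Their Theorem 1 states that a sheaf neural network on a random sample converges in probability to the underlying TNN. It assumes a smooth embedding, bandlimited signals, Lipschitz filters and one prescribed kernel scale. Smoothness enters twice: the limit operator is defined by differentiating tangent planes, and the error of the estimated parallel transport is controlled by curvature. This paper asks whether the theorem survives when tangent planes are only H\"older continuous, so that the second fundamental form need not exist and the reach may be zero.

\head{Related Works.} The sheaf is the Vector Diffusion Maps construction of Singer and Wu \cite{vdm}, whose spectrum converges on smooth manifolds \cite{sw}. The journal version \cite{jour} of \cite{src} treats low-pass filters, again on smooth embeddings. The recent extension to Hilbert bundles \cite{hilb} uses the exact transports of a smooth connection. Rates for scalar networks on smooth manifolds appear in \cite{chew,mfcn}. Our comparison of energies follows the method of \cite{bik}, which was adapted to connections in \cite{bikl} and to random samples in \cite{gghs,cgt}. Comparing resolvents through identification maps is standard \cite{post}.

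The exponent $1/2$ is familiar in the theory of isometric embeddings, going back to Borisov's study of parallel translation \cite{bor}. The closest result is due to De Lellis and Inauen \cite{dli}; see also \cite{ci}. Using the quadratic estimate of \cite{cds}, they show that the ambient and Levi-Civita connections agree for $C^{1,\alpha}$ isometric immersions of $C^2$ metrics if $\alpha>1/2$, and can disagree along a boundary curve if $\alpha<1/2$. That work does not treat the endpoint or the convergence of discrete operators.

\head{Contributions.} We extend the convergence theorem of \cite{src} to all closed $C^{1,\alpha}$ submanifolds with $\alpha>1/2$, whose induced metric may be merely H\"older. Tangent planes and transports are estimated from the sample. No bandlimit is needed, convergence is almost sure, and it suffices that neighborhood sizes grow faster than $\log n$. We then show that the result is false at $\alpha=1/2$, whatever the intrinsic geometry, in every dimension $d\ge2$. To our knowledge, both statements are new even for the Sheaf Laplacian alone. The threshold is optimal; we do not claim that our rate is.

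\head{Paper Outline.} Section 2 constructs the Connection Laplacian, and Section 3 recalls filters and TNNs. Section 4 states the convergence theorem and Section 5 its converse. Section 6 concludes. Proofs are in the Appendix.

\section{Preliminary Definitions}
\head{Manifolds and Tangent Bundles.} Let $\M\subset\R^p$ be a compact, connected, $d$-dimensional submanifold without boundary, of class $C^{1,\alpha}$ with $0<\alpha<1$. The orthogonal projector $P_x$ onto $\mathcal T_x\M$ satisfies $|P_x-P_y|\le C|x-y|^\alpha$. Smooth submanifolds qualify for every $\alpha$. We write $|\M|$ for the volume and $\mu$ for the normalized volume measure.

\head{Tangent Bundle Signals.} A signal is a measurable map $F:\M\to\R^p$ with $P_xF(x)=F(x)$. Those with $\|F\|^2=\int|F|^2\dd\mu<\infty$ form the space $\mathcal L^2$. We call $F\in\mathcal L^2$ \emph{regular} if
\[
\iint_{|x-y|\le s}|F(x)-F(y)|^2\dd\mu\dd\mu=O(s^{d+2\alpha})\qquad(s\to0).
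\]
Every $\alpha$-H\"older signal is regular.

\head{Connection Laplacian.} The classical formula $\nabla_vF=P_x\partial_vF$ is not available, since $\M$ need not carry any differentiable tangent frame. Our first result supplies frames that are differentiable \emph{after} projection.

\stat{Proposition 1.} Let $\alpha>1/2$.
\begin{itemize}
\item[(a)] Near each point of $\M$ there are a continuous orthonormal tangent frame $E(x)\in\R^{p\times d}$ and linear maps $A_x$ from $\R^p$ to the skew $d\times d$ matrices, $(2\alpha-1)$-H\"older in $x$, such that
\begin{equation}\label{frame}
E(x)^TE(y)=I+A_x[y-x]+O(|x-y|^{2\alpha}).
\end{equation}
\item[(b)] Transition maps between such frames are $C^1$, and $\nabla_v(Eu):=E(\partial_vu+A[v]u)$ does not depend on the frame.
\item[(c)] If $\M$ is the image of a smooth Riemannian manifold under a $C^{1,\alpha}$ isometric embedding, then $\nabla$ is its Levi-Civita connection.
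\end{itemize}
\noindent\textbf{\textit{Proof.}} See Appendix A.1. Part (c) is a version of \cite[Proposition 2.2]{dli}.

\medskip
Let $H^1$ consist of the signals whose coordinates in these frames are locally in the Sobolev space $H^1$, with $\|F\|_1^2=\|F\|^2+\|\nabla F\|^2$. Since $A$ is bounded, the form $\|\nabla F\|^2$ is closed and densely defined, and $H^1$ embeds compactly in $\mathcal L^2$. We let $-\Delta$ be the associated self-adjoint operator, with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$. By (c), $\Delta$ is the usual Connection Laplacian in the setting of \cite{src}. Signals in $H^1$, and hence bandlimited signals, are regular; see \eqref{reg}.

\section{Tangent Bundle Filters and Neural Networks}
\stat{Definition 1. (Filters)} The filter with bounded frequency response $\hat h:[0,\infty)\to\R$ is $\mathbf h(\Delta)=\hat h(-\Delta)$. It is \emph{regular} if $\hat h(\lambda)=q(1/(1+\lambda))$ for some $q\in C^2[0,1]$.

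\stat{Definition 2. (Non-Linearities)} A Lipschitz map $\widetilde\sigma:\R^p\to\R^p$ acts on signals by $\sigma(F)(x)=P_x\widetilde\sigma(F(x))$.

\medskip
For the differential-preserving non-linearities of \cite{src}, the projection is redundant. A TNN with inputs $\mathbf F=\{F_0^m\}_m$ consists of finitely many layers of finite width,
\begin{equation}\label{layer}
F_{l+1}^u=\sigma\Big(\sum_m\mathbf h_l^{u,m}(\Delta)F_l^m\Big).
\end{equation}
Its $u$-th output is denoted by $\bPsi_u(\mathcal H,\Delta,\mathbf F)$, where $\mathcal H$ is the set of filters.

\section{Discretization in Space and Time}
\head{Discretization in the Space Domain.} Let $x_1,x_2,\dots$ be i.i.d.\ with law $\mu$, and let $d$ be known. Fix a kernel $K$ that is positive, non-increasing and Lipschitz on $[0,1]$ and zero on $(1,\infty)$, such as a truncated Gaussian. Put
\[
m_0=\int_{\R^d}K(|h|)\dd h,\qquad \kappa=\frac1{2dm_0}\int_{\R^d}K(|h|)|h|^2\dd h .
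\]

\stat{Definition 3. (Admissible Scales)} A graph radius $r=\sqrt{\epsilon_n}$ and a PCA radius $\delta=\delta_n$ are admissible if $\delta\le r\to0$ and $n\delta^d/\log n\to\infty$.

\medskip
The choice $\epsilon_n=n^{-2/(d+4)}$ of \cite{src} is admissible with, for instance, $\delta=n^{-1/(d+2)}$. As in \cite{vdm}, the columns of $O_i\in\R^{p\times d}$ are $d$ leading orthonormal eigenvectors of
\[
\sum_{j\le n}K(|x_j-x_i|/\delta)(x_j-x_i)(x_j-x_i)^T,
\]
and $O_{ij}$ is the orthogonal polar factor of $O_i^TO_j$. Set $w_{ij}=K(|x_i-x_j|/r)$ for $i\ne j$, $w_{ii}=0$ and $\deg(i)=\sum_jw_{ij}$. The Sheaf Laplacian is
\begin{equation}\label{lap}
\Delta_n=\frac{\mathbf D^{-1}\mathbf S-I}{\kappa\epsilon_n},\qquad
\mathbf S_{ij}=\frac{w_{ij}O_{ij}}{\deg(i)\deg(j)},\qquad
\mathbf D_{ii}=\sum_j\frac{w_{ij}I_d}{\deg(i)\deg(j)},
\end{equation}
with $\mathbf D$ block diagonal. Sheaf signals $f\in(\R^d)^n$ have norm $\|f\|_n^2=n^{-1}\sum_i|f_i|^2$, and sampling is given by $(\samp F)_i=O_i^TF(x_i)$. The discretized network (D-TNN) is \eqref{layer} with $\Delta_n$ in place of $\Delta$ and with $\sigma_n(f)_i=O_i^T\widetilde\sigma(O_if_i)$ in place of $\sigma$.

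Two conventions differ from \cite{src}. We include the constant $\kappa$, without which the limit would be $\kappa\Delta$. We also evaluate $\widetilde\sigma$ in ambient coordinates, so that the network does not depend on the bases chosen by PCA. For a radial non-linearity this is the same as applying its law directly to $f_i$.

\stat{Theorem 1.} Let $\M$ be of class $C^{1,\alpha}$ with $1/2<\alpha<1$. If
\begin{itemize}
\item the scales are admissible,
\item the frequency responses in $\mathcal H$ are bounded and continuous,
\item $\widetilde\sigma$ is Lipschitz and the inputs belong to $\mathcal L^2$,
\end{itemize}
then for every output $u$,
\begin{equation}\label{main}
\mathrm{err}_n:=\big\|\bPsi_u(\mathcal H,\Delta_n,\samp\mathbf F)-\samp\bPsi_u(\mathcal H,\Delta,\mathbf F)\big\|_n\longrightarrow0\quad\text{almost surely.}
\end{equation}
If the filters and the inputs are also regular, then
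\begin{equation}\label{rate}
\mathrm{err}_n=O_{\mathbb P}\bigg(\epsilon_n^{\alpha-1/2}+\Big(\frac{\log n}{n\epsilon_n^{d/2}}\Big)^{1/(d+2)}\bigg).
\end{equation}
\noindent\textbf{\textit{Proof.}} See Appendices A.2 and A.3.

\head{Discretization in the Time Domain.} The space-time discretized networks of \cite{src} use the responses $\hat h(\lambda)=\sum_{k=0}^{k_0}h_ke^{-k\lambda}$. These are regular, because $s\mapsto e^{-k(1/s-1)}$ extends smoothly to $[0,1]$. Theorem 1 and its rate therefore cover the architecture that is trained in practice, including the tap $k=0$, which is not low-pass.

\section{Sharpness of the Threshold}
Estimated planes at distance $r$ differ by an angle of order at most $r^\alpha$. Aligning them around a triangle can produce a rotation of order $r^{2\alpha}$, at an energy cost of order $(r^{2\alpha}/r)^2=\epsilon_n^{2\alpha-1}$. The next theorem shows that this cost can be imposed at every node without changing the intrinsic metric. Let $\lambda_1^n$ be the smallest eigenvalue of $-\Delta_n$.

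\stat{Theorem 2.} Let $(\mathcal N,g)$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$. Fix $0<\alpha<1$, $\Lambda>0$ and admissible scales. There are a $C^{1,\alpha}$ isometric embedding of $\mathcal N$ in some $\R^p$ and a deterministic subsequence along which, almost surely for large $n$,
\begin{equation}\label{gap}
\lambda_1^n\ge\Lambda\,\epsilon_n^{2\alpha-1}.
\end{equation}
A single embedding works for all admissible scales such that $\epsilon_{n+1}\ge\epsilon_n/4$ for large $n$.

\noindent\textbf{\textit{Proof.}} See Appendix A.4.

\stat{Corollary 1.} Let $(\mathcal N,g)$ be as above, let TNNs be defined by its own Connection Laplacian, and fix admissible scales and $0<\alpha<1$. Then \eqref{main} holds for all $C^{1,\alpha}$ isometric embeddings and all networks of Theorem 1 if and only if $\alpha>1/2$. For $\alpha\le1/2$, even convergence in probability can fail for one linear layer with a bandlimited input.

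\noindent\textbf{\textit{Proof.}} Sufficiency follows from Theorem 1 and Proposition 1(c). For $\alpha\le1/2$, use Theorem 2 with $\Lambda=\lambda_1+1$. Take $\hat h(\lambda)=e^{-\lambda}$, $\widetilde\sigma=\mathrm{id}$, and a unit eigenfield $F$ for $\lambda_1$. By Proposition 2 in the Appendix and the law of large numbers, $\|\samp F\|_n\to1$ and $\|e^{\Delta_n}\samp F\|_n\le(1+o(1))e^{-\lambda_1^n}$. Along the subsequence, $\liminf\mathrm{err}_n\ge e^{-\lambda_1}-e^{-\lambda_1-1}>0$ almost surely. \hfill$\square$

\medskip
For $\alpha<1/2$ the same argument shows that the discrete output tends to zero along the subsequence. For $\alpha>1/2$ and a flat torus, where $\lambda_1=0$, it gives $\mathrm{err}_n\ge c\,\epsilon_n^{2\alpha-1}$ along the subsequence, since all eigenvalues of $I-e^{\Delta_n}$ are at least $1-e^{-\lambda_1^n}$. Any rate must therefore degenerate as $\alpha\downarrow1/2$.

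\section{Conclusions}
In dimension at least two, the sheaf discretization of TNNs is consistent on the class of $C^{1,\alpha}$ embeddings exactly when $\alpha>1/2$. The obstruction at the threshold is a spurious holonomy created by aligning wrinkled tangent planes. We have not determined the optimal exponent of $\epsilon_n$ in the first term of \eqref{rate}: our bounds place it between $\alpha-1/2$ and $2\alpha-1$. Our counterexamples use high codimension, and we leave open whether isometric hypersurfaces have the same threshold.

\appendix
\section{Appendix}
Constants $c,C>0$ may change from line to line. They never depend on $n$, on the scales or on the points considered.

\subsection{Proof of Proposition 1}
\textbf{(a)} We smooth the manifold and transport a frame along the smoothing parameter. The transport equation is Kato's \cite{kato}, and the device resembles the caloric gauge of \cite{tao}.

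Let $\varphi$ be a $C^{1,\alpha}$ parametrization defined near a closed ball of $\R^d$. For $0<t\le t_0$, let $\varphi_t=\varphi*\varrho_t$ be a standard mollification, and let $P_t(z)$ project onto the range of $D\varphi_t(z)$. For small $t_0$, the $P_t$ are uniformly $\alpha$-H\"older and tend to $P_{\varphi(z)}$ as $t\to0$. Their derivatives of order $j=1,2$ in $(t,z)$ are $O(t^{\alpha-j})$.

Starting from a smooth orthonormal frame of $P_{t_0}$, solve $\partial_tE_t=[\partial_tP_t,P_t]E_t$ for $t\le t_0$. The generator is skew, and $\partial_t((I-P_t)E_t)=-(\partial_tP_t)(I-P_t)E_t$. Hence $E_t$ remains an orthonormal frame of $P_t$. Since $P_t(\partial_tP_t)P_t=0$,
\[
\partial_tE_t=(\partial_tP_t)E_t,\qquad E_t^T\partial_tE_t=0.
\]
The matrices $A_{t,a}=E_t^T\partial_aE_t$ are skew, and $\partial_aE_t=E_tA_{t,a}+(\partial_aP_t)E_t$. Differentiating $E_t^T\partial_tE_t=0$ in $z_a$ gives
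\begin{equation}\label{curv}
\partial_tA_{t,a}=\partial_tE_t^T\partial_aE_t-\partial_aE_t^T\partial_tE_t=E_t^T[\partial_tP_t,\partial_aP_t]E_t=O(t^{2\alpha-2}).
\end{equation}
This is integrable at $0$ because $\alpha>1/2$. So $A_t\to A$ and $E_t\to E$ uniformly, with $|A_t-A|\le Ct^{2\alpha-1}$. It follows that $|\partial_zE_t|\le Ct^{\alpha-1}$. Differentiating \eqref{curv} in $z$ and integrating from $t$ to $t_0$ gives $|\partial_zA_t|\le Ct^{2\alpha-2}$. Comparing $A$ with $A_t$ at $t=|z-z'|$ shows that $A$ is $(2\alpha-1)$-H\"older.

Let $z'=z+h$ with $t=|h|\le t_0$, and write $A[h]=\sum_ah_aA_a$. The columns of $\partial_sE_s(z)$ lie in the kernel of $P_s(z)$, while $|(I-P_s(z))E_s(z')|\le Ct^\alpha$. The same holds with $z,z'$ exchanged. Thus $|\partial_s(E_s(z)^TE_s(z'))|\le Cs^{\alpha-1}t^\alpha$, whose integral over $0<s<t$ is $O(t^{2\alpha})$. Consequently
\begin{align}
E(z)^TE(z')&=I+\int_0^1E_t(z)^T\partial_hE_t(z+sh)\dd s+O(t^{2\alpha})\notag\\
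&=I+\int_0^1A_t(z+sh)[h]\dd s+O(t^{2\alpha})=I+A(z)[h]+O(|h|^{2\alpha}).\label{chart}
\end{align}
For $x=\varphi(z)$ and $y=\varphi(z')$ we have $h=D\varphi(z)^+(y-x)+O(|h|^{1+\alpha})$, where $+$ denotes the pseudoinverse. Setting $A_x[v]=A(z)[D\varphi(z)^+v]$ proves \eqref{frame}.

\textbf{(b)} Let $T=E'^TE$ for two such frames. Since $E'(y)^T(I-P_x)E(y)=O(|x-y|^{2\alpha})$ and $P_x=E'(x)T(x)E(x)^T$,
\[
T(y)=(I-A'_x[y-x])\,T(x)\,(I+A_x[y-x])+O(|x-y|^{2\alpha}).
\]
So $T$ is $C^1$ with $\partial_vT=TA[v]-A'[v]T$, which is the transformation law of a connection.

\textbf{(c)} Take for $\varphi$ the embedding in a smooth chart, so that $g=D\varphi^TD\varphi$ is smooth, and put $g_t=D\varphi_t^TD\varphi_t$. As in \cite{cds}, the difference $g_t-g*\varrho_t$ is unchanged when a constant is subtracted from $D\varphi$. Subtracting $D\varphi(z)$ shows that its derivative at $z$ is $O(t^{2\alpha-1})$. Hence $g_t\to g$ in $C^1$. Write $D\varphi_t=E_t\Theta_t$. The Gauss formula for the smooth immersion $\varphi_t$ reads
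\[
\partial_a\Theta_t+A_{t,a}\Theta_t=\Theta_t\Gamma_a(g_t),
\]
where $\Gamma_a$ is the matrix of Christoffel symbols. In the limit, the invertible matrix $\Theta=E^TD\varphi$ is $C^1$ and $\nabla_a\partial_b\varphi=\sum_c\Gamma^c_{ab}(g)\partial_c\varphi$. \hfill$\square$

\subsection{Estimates for the Sampled Sheaf}
In this subsection $0<\alpha<1$ is arbitrary. Define
\[
k_r(x,y)=\frac{|\M|}{m_0r^d}K\Big(\frac{|x-y|}r\Big),\qquad \psi(h)=\frac1{2\kappa m_0}\int_{|h|}^\infty sK(s)\dd s .
\]
On $\R^d$, $\psi$ is a radial probability density supported in the unit ball, with gradient $-K(|h|)h/(2\kappa m_0)$.

Within distance $O(r)$ of $x$, the manifold is a graph $x+z+\phi_x(z)$ over $\mathcal T_x\M$, with $|D\phi_x|\le Cr^\alpha$. Distances and volumes agree with those in $z$ up to factors $1+O(r^\alpha)$. Since $K$ is monotone, this gives
\begin{equation}\label{mom}
\begin{gathered}
\int k_r\dd\mu(y)=1+O(r^\alpha),\qquad \int k_r\,(y-x)\dd\mu(y)=O(r^{1+\alpha}),\\
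\int k_r\,(y-x)(y-x)^T\dd\mu(y)=2\kappa r^2\big(P_x+O(r^\alpha)\big).
\end{gathered}
\end{equation}

\stat{Proposition 2.} Let the scales be admissible, and let $\tau=C_0(\log n/(nr^d))^{1/(d+2)}$ with $C_0$ large. Almost surely, the following hold for all large $n$.
\begin{itemize}
\item[(a)] There is a measurable partition $V_1,\dots,V_n$ of $\M$ with $V_i\subset B(x_i,\tau r)$ and $|n\mu(V_i)-1|\le\tau$.
\item[(b)] Uniformly over $x\in\M$ and $x_j=x+z_j+\phi_x(z_j)$ with $|x_j-x|\le2r$, the range of $O_j$ is the graph over $\mathcal T_x\M$ of a linear map
\begin{equation}\label{pca}
G_j=\int\psi(h)D\phi_x(z_j+\delta h)\dd h+o(r^\alpha).
\end{equation}
In particular, $|O_jO_j^T-P_x|\le Cr^\alpha$.
\item[(c)] There are symmetric weights $a_{ij}=(1+O(\tau+r^\alpha))k_r(x_i,x_j)/n^2$, $i\neq j$, with $\pi_i=\sum_{j\ne i}a_{ij}=(1+O(\tau+r^\alpha))/n$, such that $-\Delta_n$ is self-adjoint for $\|f\|_\pi^2=\sum_i\pi_i|f_i|^2$. Its quadratic form is
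\[
\En_n(f)=\frac1{2\kappa r^2}\sum_{i\ne j}a_{ij}|f_i-O_{ij}f_j|^2 .
\]
\end{itemize}

\noindent\textbf{\textit{Proof.}} (a) Take the Voronoi cells of a maximal $\tau r/2$-separated subset of $\M$. Each cell $Q$ has diameter at most $\tau r$ and measure at least $c(\tau r)^d$. By Chernoff's inequality, every $Q$ contains $(1\pm\tau/2)n\mu(Q)$ sample points, except with probability $C(\tau r)^{-d}\exp(-cnr^d\tau^{d+2})\le n^{-2}$. Split each cell into sets of equal measure, one for each of its sample points, and apply the Borel--Cantelli lemma.

(b) Part (a) at scale $\delta$ gives cells of diameter $o(\delta)$ and measure $(1+o(1))/n$. The PCA matrix at $x_j$ is a Riemann sum over these cells; those meeting the sphere where $K$ jumps have total measure $o(\delta^d)$. The function $\tilde\phi(h)=(\phi_x(z_j+\delta h)-\phi_x(z_j))/\delta$ vanishes at $0$ and has Lipschitz constant $O(r^\alpha)$. After multiplication by $|\M|/(2\kappa m_0n\delta^{d+2})$, the tangential and normal blocks of the matrix are therefore
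\[
\Sigma_{TT}=I+o(1),\qquad \Sigma_{NT}=\int\frac{K(|h|)}{2\kappa m_0}\tilde\phi(h)h^T\dd h+o(r^\alpha),\qquad \Sigma_{NN}=O(r^{2\alpha}).
\]
The leading eigenspace is thus the graph of some $G_j=o(1)$. Its invariance means $G_j(\Sigma_{TT}+\Sigma_{TN}G_j)=\Sigma_{NT}+\Sigma_{NN}G_j$, so $G_j=\Sigma_{NT}+o(r^\alpha)$. Integration by parts gives \eqref{pca}.

(c) Put $r_\pm=(1\pm2\tau)r$. Since $K$ is Lipschitz and positive on $[0,1]$,
\begin{equation}\label{sand}
(1-C\tau)k_{r_-}(x,y)\le k_r(x_i,x_j)\le(1+C\tau)k_{r_+}(x,y)\qquad(x\in V_i,\ y\in V_j).
\end{equation}
By \eqref{mom}, $d_i:=n^{-1}\sum_{j\ne i}k_r(x_i,x_j)=1+O(\tau+r^\alpha)$; the omitted diagonal term is $O(1/(nr^d))=O(\tau)$. Set $a_{ij}=k_r(x_i,x_j)/(n^2d_id_j)$, so that $(\mathbf D^{-1}\mathbf S)_{ij}=a_{ij}O_{ij}/\pi_i$. On edges $O_i^TO_j$ is invertible by (b), so $O_{ji}=O_{ij}^T$. The claim follows by expanding the squares. \hfill$\square$

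\subsection{Proof of Theorem 1}
Now $\alpha>1/2$. Put $\zeta=r^{2\alpha-1}$ and $\eta=\zeta+\tau$, and note that $r\le r^\alpha\le\zeta$. We compare $\En_n$ with $\|\nabla F\|^2$ through the non-local energy
\[
\En^r(F)=\frac1{2\kappa r^2}\iint k_r(x,y)|P_xF(y)-F(x)|^2\dd\mu\dd\mu .
\]

\stat{Proposition 3.} For small $r$ there is a linear map $I_r:\mathcal L^2\to H^1$ such that
\begin{align}
\En^r(F)^{1/2}&\le\|\nabla F\|+C\zeta\|F\|_1&&(F\in H^1),\label{up}\\
\|\nabla I_rF\|&\le(1+C\zeta)\En^r(F)^{1/2}+C\zeta\|F\|&&(F\in\mathcal L^2),\label{low}\\
\|I_rF-F\|&\le Cr\big(\En^r(F)^{1/2}+\|F\|\big)&&(F\in\mathcal L^2).\label{close}
\end{align}

\noindent\textbf{\textit{Proof.}} Fix a finite Lipschitz partition of unity $\{\chi_m\}$ subordinate to the charts of Appendix A.1. In one chart write $F=Eu$ and $Z(x,y)=E(x)^T(F(y)-F(x))$, so that $|Z|=|P_xF(y)-F(x)|$.

To prove \eqref{up} we may assume by density that $u$ is $C^1$. Let $x=\varphi(z)$, $y=\varphi(z+h)$ with $|h|\le Cr$, and $\mathcal D_hu=\partial_hu+A[h]u$. By \eqref{chart} and the H\"older continuity of $A$,
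\[
Z=\int_0^1\mathcal D_hu(z+sh)\dd s+O\Big(r^{2\alpha}|u(z+h)|+r^2\int_0^1|Du(z+sh)|\dd s\Big).
\]
By Minkowski's inequality, the remainders contribute at most $C\zeta\|F\|_1$ to $\En^r(F)^{1/2}$. In the main term, weighted by $\chi_m(x)$, apply Jensen's inequality in $s$ and substitute $z'=z+sh$. Both volume densities equal their value at $z'$ up to a factor $1+O(r^\alpha)$. Moreover $|x-y|\ge(1-Cr^\alpha)|D\varphi(z')h|$ and $\chi_m(x)\le\chi_m(\varphi(z'))+Cr$. Using the monotonicity of $K$ and integrating in $h$, we bound this part of the energy by $(1+Cr^\alpha)\int(\chi_m+Cr)|\nabla F|^2\dd\mu$. Summing over $m$ proves \eqref{up}.

For the other two bounds, put $\mathrm d\nu_x(y)=k_r(x,y)\dd\mu(y)/(2\kappa r^2)$ and
\[
e(x)^2=\int|Z|^2\dd\nu_x,\qquad b(x)^2=|F(x)|^2+\int k_r(x,y)|F(y)|^2\dd\mu(y).
\]
These functions do not depend on the chart, and $\|e\|^2=\En^r(F)$, $\|b\|\le C\|F\|$. Let $\psi_r(x,y)=|\M|r^{-d}\psi((y-x)/r)$. Then $\psi_r\le Ck_r$ and $\theta(x):=\int\psi_r\dd\mu(y)=1+O(r^\alpha)$. Near the support of $\chi_m$, define the Lipschitz function
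\[
\bar u(x)=\theta(x)^{-1}\int\psi_r(x,y)u(y)\dd\mu(y).
\]
For $|x-y|\le r$, \eqref{frame} gives first $|u(y)-u(x)|\le|Z|+Cr|u(y)|$, and then
\begin{equation}\label{incr}
u(y)-u(x)=Z-A_x[y-x]u(x)+O\big(r|Z|+r^{2\alpha}|u(y)|\big).
\end{equation}
The first bound yields $|\bar u-u|\le Cr(e+b)$. For almost every $x$ and each unit $v\in\mathcal T_x\M$,
\[
\theta(x)\,\partial_v\bar u(x)=\int v\cdot(y-x)\,\big(u(y)-\bar u(x)\big)\dd\nu_x(y).
\]
By the first moment in \eqref{mom}, replacing $\bar u(x)$ by $u(x)$ in the integral costs $O(r^\alpha(e+b))$. Inserting \eqref{incr} and using the second moment, we obtain
\[
\partial_v\bar u+A_x[v]\bar u=\theta^{-1}\int v\cdot(y-x)\,Z\dd\nu_x+O(\zeta(e+b)).
\]
As $v$ runs over an orthonormal tangent basis, the functions $v\cdot(y-x)$ have Gram matrix $I+O(r^\alpha)$ in $L^2(\nu_x)$. By Bessel's inequality, $F_m=E\bar u$ satisfies
\[
|\nabla F_m|\le(1+C\zeta)e+C\zeta b,\qquad |F_m-F|\le Cr(e+b).
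\]
Set $I_rF=\sum_m\chi_mF_m$. Since $\nabla I_rF=\sum_m\chi_m\nabla F_m+\sum_m\mathrm d\chi_m\otimes(F_m-F)$, both \eqref{low} and \eqref{close} follow. \hfill$\square$

\medskip
We now work on the event of Proposition 2 and give sheaf signals the norm $\|\cdot\|_\pi$, whose ratio to $\|\cdot\|_n$ tends to $1$. Define
\[
(Uf)(x)=P_xO_if_i\quad(x\in V_i),\qquad (JF)_i=\frac1{\mu(V_i)}\int_{V_i}O_i^TF\dd\mu .
\]

\head{Step 1: Energies.} If three orthogonal projectors lie within $Cr^\alpha$ of each other, then $\Pi_1(I-\Pi_2)\Pi_3=O(r^{2\alpha})$, that is, $\Pi_1\Pi_2\Pi_3=\Pi_1\Pi_3+O(r^{2\alpha})$. Let $|x_i-x_j|\le r$, $x\in V_i$ and $y\in V_j$, allowing $i=j$. By Proposition 2(b) this identity applies to $P_x$, $P_y$, $O_iO_i^T$ and $O_jO_j^T$. It gives $O_i^TP_xO_i=I+O(r^{2\alpha})$ and $O_{ij}=O_i^TO_j+O(r^{2\alpha})$, and then
\begin{align*}
O_{ij}O_j^TF(y)-O_i^TF(x)&=O_i^T\big(P_xF(y)-F(x)\big)+O(r^{2\alpha}|F(y)|),\\
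P_xUf(y)-Uf(x)&=P_xO_i(O_{ij}f_j-f_i)+O(r^{2\alpha}|f_j|).
\end{align*}
With Proposition 2, \eqref{sand} and the inequalities of Jensen and Minkowski, we conclude that
\begin{equation}\label{disc}
\begin{aligned}
\|JF\|_\pi&\le(1+C\eta)\|F\|,&\quad \En_n(JF)^{1/2}&\le(1+C\eta)\En^{r_+}(F)^{1/2}+C\eta\|F\|,\\
\|U^*U-I\|&\le C\eta,& \En^{r_-}(Uf)^{1/2}&\le(1+C\eta)\En_n(f)^{1/2}+C\eta\|f\|_\pi .
\end{aligned}
\end{equation}

\head{Step 2: Averaging and Sampling.} For $F\in\mathcal L^2$ put $\omega(x)^2=\int k_r(x,y)|F(x)-F(y)|^2\dd\mu(y)$. Regularity of $F$ means $\|\omega\|=O(r^\alpha)$ as $r\to0$. Since $|(I-P_x)F(y)|\le Cr^\alpha|F(y)|$ for $|x-y|\le r$, \eqref{up} gives
\begin{equation}\label{reg}
\|\omega\|\le Cr^\alpha\|F\|_1\qquad(F\in H^1).
\end{equation}
Let $\bar F_i\in\R^p$ be the mean of $F$ over $\M\cap B(x_i,r/2)$. For $x\in V_i\cup\{x_i\}$ we have $|F(x)-\bar F_i|\le C\omega(x)$. Together with Proposition 2(b), this yields
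\begin{align}
\|UJF-F\|&\le C\big(\|\omega\|+r^\alpha\|F\|\big),\label{avg}\\
\|U\samp F-F\|^2&\le C\|\omega\|^2+\frac Cn\sum_i\big(\omega(x_i)^2+r^{2\alpha}|F(x_i)|^2\big).\label{smp}
\end{align}
For regular $F$, the right side of \eqref{smp} has expectation $O(r^{2\alpha})$. Hence $\|U\samp F-F\|=O_{\mathbb P}(r^\alpha)$.

For any fixed $F\in\mathcal L^2$ we have $\|U\samp F-F\|\to0$ almost surely. For continuous $F$ this follows from uniform continuity. In general, approximate $F$ in $\mathcal L^2$ by a sequence of continuous signals $F'$, and use the strong law $n^{-1}\sum_i|F-F'|^2(x_i)\to\|F-F'\|^2$.

\head{Step 3: Resolvents.} Let $R=(I-\Delta)^{-1}$ and $R_n=(I-\Delta_n)^{-1}$. For $\|G\|=1$,
\begin{align*}
\langle G,RG\rangle&=\max_{F\in H^1}\ 2\langle G,F\rangle-\|F\|_1^2,\\
\langle G,UR_nU^*G\rangle&=\max_f\ 2\langle G,Uf\rangle-\|f\|_\pi^2-\En_n(f).
\end{align*}
The maximizers satisfy $\|F\|_1\le1$ and $\|f\|_\pi^2+\En_n(f)\le C$. Test the second problem with $JF$, using \eqref{up}, \eqref{disc}, \eqref{reg} and \eqref{avg}. Test the first with $I_{r_-}Uf$, using \eqref{low}, \eqref{close} and \eqref{disc}. The two maxima then differ by at most $C\eta$, uniformly in $G$. Both operators are self-adjoint, so $\|UR_nU^*-R\|\le C\eta$. Multiplying by $U$ on the right gives
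\begin{equation}\label{res}
\|UR_n-RU\|\le C\eta .
\end{equation}

\head{Step 4: Filters.} By \eqref{res} and polynomial approximation, $\|Uq(R_n)-q(R)U\|\to0$ for every $q\in C[0,1]$. If $q\in C^2[0,1]$, extend it to a $2\pi$-periodic $C^2$ function. Its Fourier coefficients satisfy $\sum_k|k\hat q_k|<\infty$, and Duhamel's formula gives $\|Ue^{\mathrm ikR_n}-e^{\mathrm ikR}U\|\le C|k|\eta$. Thus a regular filter satisfies
\begin{equation}\label{filt}
\|U\mathbf h(\Delta_n)f-\mathbf h(\Delta)F\|\le C\|Uf-F\|+C\eta\|f\|_\pi .
\end{equation}

Now let $\hat h$ be only bounded and continuous, and suppose $Uf_n\to F$. For $G\in H^1$ we have $UJG\to G$, hence $UR_nJG\to RG$ and $\limsup\|f_n-R_nJG\|_\pi\le\|F-RG\|$. The function $\hat h(\lambda)/(1+\lambda)$ equals $q(1/(1+\lambda))$ for some $q\in C[0,1]$, so $U\mathbf h(\Delta_n)R_nJG\to\mathbf h(\Delta)RG$. Therefore
\[
\limsup_n\|U\mathbf h(\Delta_n)f_n-\mathbf h(\Delta)F\|\le2\|\hat h\|_\infty\|F-RG\|.
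\]
Since $R(H^1)$ is dense in $\mathcal L^2$, we get $U\mathbf h(\Delta_n)f_n\to\mathbf h(\Delta)F$.

\head{Step 5: Networks.} On $V_i$ we have $U\sigma_n(f)=P_xO_iO_i^T\widetilde\sigma(O_if_i)$ and $\sigma(Uf)=P_x\widetilde\sigma(P_xO_if_i)$. These differ by $O(r^\alpha(1+|f_i|))$, so
\begin{equation}\label{nonlin}
\|U\sigma_n(f)-\sigma(F)\|\le C\|Uf-F\|+Cr^\alpha(1+\|f\|_\pi).
\end{equation}
Start from Step 2 for the inputs, and apply Step 4 and \eqref{nonlin} layer by layer. The discrete output $f_n$ and the continuous output $F$ then satisfy $Uf_n\to F$ almost surely. Finally,
\[
\mathrm{err}_n\le C\|Uf_n-F\|+C\|F-U\samp F\|,
\]
and Step 2 applied to $F$ proves \eqref{main}.

With regular inputs and filters, the same induction using \eqref{filt} makes the first term $O_{\mathbb P}(\eta)$. The second is $O_{\mathbb P}(r^\alpha)$ because every layer preserves regularity. Indeed, a regular filter has the form $q(0)I+Rq_1(R)$ with $q_1$ bounded, and $R$ maps into $H^1$. For the non-linearity,
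\[
|\sigma(F)(x)-\sigma(F)(y)|\le C|F(x)-F(y)|+C|x-y|^\alpha(1+|F(y)|).
\]
This proves \eqref{rate}. \hfill$\square$

\subsection{Proof of Theorem 2}
We add normal oscillations in the manner of Nash \cite{nash}, with a profile that has constant metric but non-trivial alignment holonomy. The metric is then completed by the following theorem of K\"all\'en \cite{kal}:

\emph{If a smooth compact manifold carries a Riemannian metric of class $C^\beta$, $1<\beta<2$, then for each $0<\alpha'<\beta/2$ it has a $C^{1,\alpha'}$ isometric embedding in some Euclidean space.}

We write $g[\Phi]=D\Phi^TD\Phi$ for the metric induced by a map $\Phi$, and $\sk X=(X-X^T)/2$.

\head{Step 1: The Profile.} Define
\[
\gamma_0(s,t)=\Big(\cos t\cos s,\ \cos t\sin s,\ \tfrac12\sin t\cos2s,\ \tfrac12\sin t\sin2s,\ \tfrac{\sqrt3}2\sin t\Big).
\]
Direct calculation gives $g[\gamma_0]=I_2$. Hence $\gamma(y)=(\gamma_0(y_1,y_b))_{b=2}^d$ induces a constant metric on $\R^d$. It is a trigonometric polynomial $\sum_\xi\hat\gamma_\xi e^{\mathrm i\xi\cdot y}$ with $1\le|\xi|\le3$. With the bilinear dot product,
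\begin{equation}\label{coef}
\hat\gamma_{e_1+e_b}\cdot\hat\gamma_{-e_1+e_b}=\tfrac18\qquad(2\le b\le d).
\end{equation}

Choose finitely many smooth charts $\vartheta_1,\vartheta_2,\dots$ on $\mathcal N$, and smooth cutoffs $\chi_m$ compactly supported in them with $\sum_m\chi_m^2=1$. Let $C_*\ge1$ bound $D\vartheta_m$ and its inverse on the support of $\chi_m$, and put $s_m=(6C_*^2)^{-m}$. The intervals $[s_m/C_*,3C_*s_m]$ are then disjoint and lie in $(0,1/2]$. For $\ell>0$ define
\[
Y_\ell=\big(\chi_ms_m^{-1}\gamma(s_m\vartheta_m/\ell)\big)_m:\mathcal N\to\R^{p_1},\qquad
W_\ell=\big(\chi_mD\gamma(s_m\vartheta_m/\ell)D\vartheta_m\big)_m .
\]
The smooth tensor $g_*=W_\ell^TW_\ell$ does not depend on $\ell$.

\head{Step 2: The Embedding.} Fix $\max(1,2\alpha)<\beta<1+\alpha$, $\alpha<\alpha'<\beta/2$, and an amplitude $\Lambda_0>0$. Let $\Phi_0$ be a smooth embedding in $\R^{p_0}\times\{0\}\subset\R^{p_0}\times\R^{p_1}$ with $g[\Phi_0]\le g/2$. Suppose $\Phi_{k-1}$ is smooth and $C^1$-close to $\Phi_0$. Project the last $p_1$ coordinate vectors onto its normal spaces and orthonormalize them. This gives a smooth matrix field $N_k$ with $N_k^TN_k=I$ and $N_k^TD\Phi_{k-1}=0$. Set
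\[
\Phi_k=\Phi_{k-1}+\rho_k\ell_kN_kY_{\ell_k},\qquad \rho_k=\Lambda_0\ell_k^\alpha .
\]
Then
\begin{equation}\label{stage}
D\Phi_k=D\Phi_{k-1}+\rho_kN_kW_{\ell_k}+\rho_k\ell_kQ_k,\qquad \|Q_k\|_{C^j}\le C_k\ell_k^{-j}\quad(j\le2).
\end{equation}
Here $C_k$ does not depend on $\ell_k$, and we let it also bound $\|\Phi_{k-1}\|_{C^2}$ and $\|N_k\|_{C^2}$. In $g[\Phi_k]$, the cross term between the first two summands of \eqref{stage} vanishes. Enlarging $C_k$ and interpolating between $j=1$ and $j=2$, we get
\[
\big\|g[\Phi_k]-g[\Phi_{k-1}]-\rho_k^2g_*\big\|_{C^\beta}\le C_k\ell_k^{1+\alpha-\beta}.
\]
We can therefore choose the $\ell_k$ successively, from any prescribed positive null sequence, so small that:
\begin{itemize}
\item all $N_k$ are defined and $\Phi_k$ converges in $C^1$ to an embedding $\Phi$;
\item $g[\Phi_k]$ converges in $C^\beta$, and $g[\Phi]\le3g/4$;
\item $\ell_k\le\ell_{k-1}/k$ and $C_k\ell_k^{1-\alpha}\le1/k$.
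\end{itemize}
The increment $D\Phi_k-D\Phi_{k-1}$ has size at most $C\rho_k$ and Lipschitz constant at most $C\rho_k/\ell_k$. Since $\sum_k\ell_k^\alpha\min(1,s/\ell_k)\le Cs^\alpha$, the map $\Phi$ is $C^{1,\alpha}$. K\"all\'en's theorem gives $\Phi'\in C^{1,\alpha'}$ with $g[\Phi']=g-g[\Phi]$. Then $\iota=(\Phi,\Phi')$ is a $C^{1,\alpha}$ isometric embedding of $(\mathcal N,g)$. We identify $\mathcal N$ with $\M=\iota(\mathcal N)$.

We shall prove \eqref{gap} for all large $n$ such that $\ell_k\le\sqrt{\epsilon_n}\le2\ell_k$ for some $k$. There are infinitely many such $n$ if the $\ell_k$ are chosen among the $\sqrt{\epsilon_n}$. The same is true for any choice of the $\ell_k$ if $\epsilon_{n+1}\ge\epsilon_n/4$ eventually. Write $\ell=\ell_k$, $\rho=\rho_k$ and $t=\delta/\ell\in(0,2]$. All $o(\cdot)$ terms below are uniform over the nodes.

\head{Step 3: Holonomy of Triangles.} Fix a node $x=x_i$ and normal coordinates $y$ for $g$ at $x$. For $|y|\le C\ell$ we have $W_\ell(y)=\mathcal W(y/\ell)+O(\ell)$, where
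\[
\mathcal W(y)=\big(c_mD\gamma(\theta_m+s_mB_my)B_m\big)_m .
\]
Here $c_m=\chi_m(x)$, $B_m=D\vartheta_m(x)$ and $\theta_m=s_m\vartheta_m(x)/\ell$ modulo $2\pi$. When $c_m=0$ we take $B_m=I$ and $\theta_m=0$.

On this ball, $D\Phi_{k-1}$ oscillates by $O(C_k\ell)$ and $D\Phi'$ by $O(\ell^{\alpha'})$. The later increments sum to $O(\rho_{k+1})$. All these quantities are $o(\rho)$, as are $\rho\ell Q_k$ and the oscillation of $\rho N_k$. With $\bar N=(N_k(x),0)$, it follows that
\[
D\iota(y)-D\iota(0)=\rho\bar N\big(\mathcal W(y/\ell)-\mathcal W(0)\big)+o(\rho).
\]
Also $\bar N^TD\iota(0)=N_k^T(D\Phi-D\Phi_{k-1})(x)=o(1)$, so $N=(I-P_x)\bar N$ satisfies $N^TN=I+o(1)$. The graph coordinate over $\mathcal T_x\M$ is $z=y+o(\ell)$, with Jacobian matrix $I+o(1)$. Hence $D\phi_x(z)=\rho N(\mathcal W(z/\ell)-\mathcal W(0))+o(\rho)$. By \eqref{pca},
\begin{equation}\label{tilt}
G_j-G_i=\rho N\big(\mathcal W^t(z_j/\ell)-\mathcal W^t(0)\big)+o(\rho),\qquad \mathcal W^t(y)=\int\psi(h)\mathcal W(y+th)\dd h .
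\end{equation}

Changing orthonormal bases of the estimated planes conjugates $\Delta_n$ and each holonomy by orthogonal matrices. In computing the holonomies at $i$, we may thus take $O_j=\binom I{G_j}(I+G_j^TG_j)^{-1/2}$. The polar factor of $I+X$ is $I+\sk X+O(|X|^2)$, so $O_{jl}=I+\sk(G_j^TG_l)+O(\rho^4)$. Multiplying three such factors and using \eqref{tilt},
\begin{equation}\label{hol}
\begin{aligned}
O_{ij}O_{jl}O_{li}-I&=\sk\big((G_j-G_i)^T(G_l-G_i)\big)+O(\rho^4)\\
&=\rho^2\,\Xi(z_j/\ell,z_l/\ell)+o(\rho^2),
\end{aligned}
\end{equation}
where $\Xi(y,y')=\sk\big((\mathcal W^t(y)-\mathcal W^t(0))^T(\mathcal W^t(y')-\mathcal W^t(0))\big)$.

\head{Step 4: Non-Degeneracy.} We claim that $\Xi(\cdot,\cdot)v$ is not identically zero for any unit $v\in\R^d$. The frequencies of the $m$-th block of $\mathcal W$ have lengths in $[s_m/C_*,3C_*s_m]$. They are therefore nonzero and distinct from those of the other blocks. Passing to $\mathcal W^t$ multiplies the mode of frequency $\xi$ by $\int\psi(h)\cos(t\xi\cdot h)\dd h\ge\cos1>0$, since $t|\xi|\le1$.

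Pick $m$ with $c_m\ne0$. By \eqref{coef}, the coefficient of $\Xi$ at the frequency pair $s_mB_m^T(e_1+e_b)$, $s_mB_m^T(-e_1+e_b)$ is a nonzero multiple of
\[
B_m^T(e_1e_b^T-e_be_1^T)B_m .
\]
If $\Xi v$ vanished identically, these matrices would annihilate $v$ for $b=2,\dots,d$. That forces $B_mv=0$, which is impossible. The claim follows.

Being analytic, $\Xi v$ cannot vanish on all of $\{|y|,|y'|\le1/4\}$. The argument applies to all parameters with $\sum c_m^2=1$, $|B_m^{\pm1}|\le C_*$, $t\in[0,2]$, $|v|=1$ and arbitrary phases. These form a compact set, on which $\Xi$ is uniformly Lipschitz in $(y,y')$. Hence there are $c_*,r_*>0$, \emph{independent of $\Lambda_0$}, such that $|\Xi v|\ge2c_*$ always holds on a product of two balls of radius $r_*$ contained in $B(0,1/3)$.

\head{Step 5: The Spectral Gap.} In this step $c$ and $C$ are independent of $\Lambda_0$. This is legitimate for large $n$, because $|\M|$ is fixed, the local graphs distort distances and volumes by factors $1+o(1)$, and the cells of Proposition 2(a) have diameter $o(\ell)$.

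Let $f$ be any sheaf signal. By Step 4, \eqref{hol} and Proposition 2(a), for each $i$ there are at least $c(nr^d)^2$ pairs $(j,l)$ with $|z_j|,|z_l|\le\ell/3$ and
\[
c_*\rho^2|f_i|\le|(O_{ij}O_{jl}O_{li}-I)f_i|\le|f_i-O_{ij}f_j|+|f_j-O_{jl}f_l|+|f_l-O_{li}f_i| .
\]
Discarding $O(nr^d)$ pairs, we may assume that $i,j,l$ are distinct. Their mutual distances are less than $r$, so they form a triangle of the graph. Each edge lies in at most $Cnr^d$ triangles. Squaring and summing gives
\[
\sum_{w_{ij}>0}|f_i-O_{ij}f_j|^2\ge c\,\rho^4\,nr^d\sum_i|f_i|^2 .
\]
On edges $a_{ij}\ge c/(n^2r^d)$, by Proposition 2(c). Since $\ell\ge r/2$, we obtain
\[
\En_n(f)\ge c\rho^4r^{-2}\|f\|_\pi^2\ge c\Lambda_0^4\,\epsilon_n^{2\alpha-1}\|f\|_\pi^2 .
\]
Choosing $\Lambda_0$ with $c\Lambda_0^4\ge\Lambda$ proves \eqref{gap}. \hfill$\square$

\end{document}
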